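# Which States Should Receive Credit?

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective temporal-difference algorithms can confine credit to a chosen set of states. We ask how to choose that set so that a given prediction is learned from as little data as possible. We show that the variance lost by skipping states is the total weight of certain walks that the chosen set fails to intercept. The smallest set that loses nothing is therefore a minimum vertex cut. Under a budget, greedy selection obtains a fraction $1-1/e$ of the best possible variance reduction. Our main theorem is that, under the Unique Games Conjecture, this guarantee cannot be improved, even for a single on-policy prediction. The same proof gives the approximation threshold for intercepting a single Markov chain.

## 1. Introduction

An agent that assigns credit to a state must recognise that state, store a value for it, and trust it to be Markov. Each of these has a cost. Chelu et al. (2022) describe algorithms in which a weighting $\omega$ decides which states are credited. A binary weighting gives *sparse traces*, which jump from one selected state to the next. In their Four Rooms experiment the selected states are the hallways, picked by hand, and they leave the choice of a good selection open.

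In this paper we treat that choice as a problem of statistical design. Every selection containing the states of interest gives a consistent estimate, so we compare selections by asymptotic variance.

As an example, let episodes start at one of $K$ equally likely entrances, which are never revisited. The agent crosses a room without rewards, passes through a one-way door, and collects undiscounted random rewards in a second room. We want the value of the first entrance. Crediting that entrance alone has $K$ times the variance of a full table. Crediting the door as well removes the whole loss, whatever the size and dynamics of the rooms.

Our **first contribution** explains this example for every finite problem, on-policy or off-policy. The variance reduction is a weighted coverage function of the selected set (Theorem 1).

**Second**, we derive selection algorithms: a maximum flow for lossless selection (Theorem 3), and a greedy rule for selection under a budget (Theorem 4).

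For general coverage functions, covering everything is NP-hard, whereas here it is easy. One might therefore expect the Markov structure to help under a budget too. Our **third and main contribution** is that, under the Unique Games Conjecture, it does not (Theorem 5).

## 2. Background and preliminaries

### 2.1 Problem setup

Consider a finite MDP with state space $\mathcal S$, finitely many reward values, and discount $\gamma:\mathcal S\to[0,1]$. We write $\gamma_t=\gamma(S_t)$, and likewise for other functions of state.

A behaviour policy $\mu$ generates a stationary irreducible chain with distribution $d$. Expectations refer to this chain. The target policy $\pi\ll\mu$ has transition matrix $P$, value function $V$ and importance ratios $\rho_t$. The matrices $D,\Gamma,\Lambda,\Omega$ are diagonal with entries $d,\gamma,\lambda,\omega$. We assume that
$$M(s,s')=\gamma(s')^2\,\mathbb E\big[\rho_t^2\,\mathbf 1\{S_{t+1}=s'\}\mid S_t=s\big]$$
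has spectral radius below one. On-policy, this holds whenever some $\gamma(s)<1$. By Cauchy–Schwarz, it implies the same for $P\Gamma$.

The prediction is $J=c^\top V$ for a given $c\ne0$, whose support we call $U_0$. The *expected follow-on* $f$ for the interest $c/d$ is given by
$$(Df)^\top=c^\top(I-P\Gamma)^{-1}.\tag{1}$$

### 2.2 Sparse credit assignment

A *selection* is a set $U\supseteq U_0$. The agent keeps a table $w\in\mathbb R^U$. The features $x(s)$ are one-hot on $U$ and zero elsewhere.

On $U$, we allow any weighting $\omega>0$, trace decay $\lambda\in[0,1]$ and trace-bootstrapping parameter $\eta\in[0,1]$. Off $U$, we set $\omega=0$ and $\lambda=\eta=1$, so that credit passes through, as in Anand and Precup (2021).

**TD($\lambda,\omega$) and ET($\lambda,\eta,\omega$).** The update is $e_t\delta_t(w)$, where
$$\begin{aligned}
e_t&=\eta_t\gamma_t\lambda_t\rho_{t-1}e_{t-1}+(1-\eta_t)z(S_t)+\omega_tx_t,\\
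\delta_t(w)&=\rho_t\big(R_{t+1}+\gamma_{t+1}w^\top x_{t+1}\big)-w^\top x_t .
\end{aligned}$$
Taking $\eta\equiv1$ gives selective TD, with trace $\tilde e_t$. The vector $z(s)=\mathbb E[\gamma_t\lambda_t\rho_{t-1}\tilde e_{t-1}\mid S_t=s]$ is the exact sparse expected trace.

We study the batch solution $\hat w_n$ of $\sum_{t<n}e_t\delta_t(w)=0$, and the estimate $\hat J_n=\sum_{s\in U}c(s)\hat w_n(s)$.

## 3. The price of selectivity

### 3.1 Walks from merges to forks

Define a backward and a forward variance at each state:
$$\begin{aligned}
m(s)&=\operatorname{Var}\big(\gamma_t\rho_{t-1}f(S_{t-1})\mid S_t=s\big),\\
\sigma^2(s)&=\operatorname{Var}\big(\rho_t(R_{t+1}+\gamma_{t+1}V(S_{t+1}))\mid S_t=s\big).
\end{aligned}$$
We call $s$ a *merge* if $m(s)>0$: pasts of different relevance to $J$ meet there. We call it a *fork* if $\sigma^2(s)>0$: futures of different value part there.

Give each walk $p=(s_0,\dots,s_\ell)$, with $\ell\ge0$, the weight
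$$\varphi(p)=d(s_0)\,m(s_0)\,M(s_0,s_1)\cdots M(s_{\ell-1},s_\ell)\,\sigma^2(s_\ell).$$
These weights are nonnegative and summable, and they do not depend on the selection. Let $v_0=\sum_sd(s)f(s)^2\sigma^2(s)$.

**Theorem 1.** *The error $\sqrt n(\hat J_n-J)$ is asymptotically centred normal, with variance*
$$v_0+\sum_p\varphi(p)\prod_{j=0}^{\ell}\big(\lambda(s_j)\eta(s_j)\big)^2 .$$
*The least variance available to a selection is attained when $\lambda\eta=0$ on $U$. It equals*
$$v(U)=v_0+\sum_{p\text{ avoids }U}\varphi(p).\tag{2}$$

Thus $v_0$ is the variance of the full table, and $v(U_0)-v(U)$ is a weighted coverage function. At a selected state, bootstrapping the value and bootstrapping the trace are equally effective.

### 3.2 No estimator does better

On-policy, $v(U)$ is also the information bound for an agent that can trust only the states in $U$ to be Markov.

**Proposition 2.** *Let $\pi=\mu$ and $\varepsilon>0$. There is a family of finite Markov reward processes $\mathcal M_\theta$, obtained by splitting states outside $U$ into aliased copies and perturbing the transitions, with the following properties. The process $\mathcal M_0$ generates the original observation stream, and every sequence of estimators $\tilde J_n$ satisfies*
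$$\lim_{C\to\infty}\liminf_{n\to\infty}\sup_{|\theta|\le C/\sqrt n}n\,\mathbb E_\theta\big(\tilde J_n-J(\theta)\big)^2\ \ge\ v(U)-\varepsilon .$$

## 4. Choosing the selection

### 4.1 Lossless selection is a minimum cut

Call $U$ *lossless* if $v(U)=v_0$. Draw an edge $s\to s'$ whenever $M(s,s')>0$.

**Theorem 3.** *A selection is lossless if and only if it meets every directed path from a merge to a fork, including paths of one state. The least number of states that must be added to $U_0$ equals the largest number of vertex-disjoint such paths avoiding $U_0$. One maximum-flow computation finds an optimal set.*

*Proof.* A walk has positive weight exactly when it follows edges from a merge to a fork. Apply (2) and Menger's theorem. ∎

In the introductory example, $V$ is constant on the entrances, the first room and the door. Likewise, $f$ is constant on the door and the second room. So the door separates the merges from the forks.

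On-policy, lossless sets are generically determined by the map alone. Fix the discounts, the rewards and which transitions are possible. Then $v(U)-v_0$ is a rational function of the transition probabilities, so it vanishes either identically or almost nowhere.

### 4.2 Greedy selection under a budget

Let $v_k^*$ be the least $v(U)$ over selections with $|U\setminus U_0|\le k$. Starting from $U_0$, let $U_{j+1}$ add to $U_j$ the state that lowers $v$ the most.

**Theorem 4.** *Restrict all vectors and matrices to the complement of $U$, and put $G=(I-M)^{-1}$. For $s\notin U$,*
$$v(U)-v(U\cup\{s\})=\frac{(G^\top Dm)(s)\,(G\sigma^2)(s)}{G(s,s)}.$$
*Greedy selection therefore runs in polynomial time. For all $j\ge0$ and $k\ge1$,*
$$v(U_j)-v_k^*\le e^{-j/k}\big(v(U_0)-v_k^*\big).\tag{3}$$

*Proof.* The gain is the weight of the walks that avoid $U$ and visit $s$. Cut each at its first visit to $s$. The initial pieces have total weight $(G^\top Dm)(s)/G(s,s)$, and the final pieces have total weight $(G\sigma^2)(s)$.

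For (3) we use the argument of Nemhauser et al. (1978). The walks met by an optimal selection and missed by $U_j$ weigh at least $v(U_j)-v_k^*$. One of its $k$ added states meets at least a fraction $1/k$ of that weight. Hence $v(U_{j+1})-v_k^*\le(1-1/k)(v(U_j)-v_k^*)$. ∎

### 4.3 Greedy selection cannot be improved

A *unique game* is a loopless multigraph with a permutation $\pi_{uu'}$ of $[R]$ on each directed edge, where $\pi_{u'u}=\pi_{uu'}^{-1}$. Its value is the largest fraction of edges on which a labelling $\ell$ can satisfy $\ell(u')=\pi_{uu'}(\ell(u))$. The Unique Games Conjecture (Khot, 2002) says that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

**Theorem 5.** *Consider on-policy, undiscounted episodic problems in which $J$ is the value of one state.*

*(a) It is NP-hard to approximate $v_k^*$ within a factor $2^{|\mathcal S|}$.*

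*(b) Assume the Unique Games Conjecture. For every $\varepsilon>0$ and $C\ge1$, it is NP-hard to distinguish the following cases:*

- *some $k$ added states give $v(U)\le\varepsilon\,v(U_0)$;*
- *every set of $j\le Ck$ added states gives $v(U)\ge(e^{-j/k}-\varepsilon)\,v(U_0)$.*

Part (b) matches (3) at every fixed ratio $j/k$. In particular, the fraction $1-1/e$ is optimal at $j=k$, under the conjecture and $\mathrm P\ne\mathrm{NP}$.

The usual hard instances of coverage (Feige, 1998) do not transfer directly, because two walks through a common state can exchange their futures. Our instance instead carries many slowly turning dials. A good labelling of the game lets one watch a single dial, which passes zero about once per episode. Without such a labelling, no set intercepts episodes appreciably better than a Poisson process with the same expected number of hits.

## 5. Discussion

We reduced the choice of a sparse weighting to the interception of walks. Intercepting all of them is easy. Intercepting almost all of them is, conditionally, as hard to approximate as general coverage.

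The closest work is Mou and Qian (2024). Their subgraph Bellman estimator is the on-policy, episodic case of ours with $\lambda=0$ on $U$. They prove a central limit theorem, note that the variance falls as the subgraph grows, and show that full batch TD competes with every well-visited subgraph. A budget is thus motivated by memory, sensing or aliasing. We recall that an early version of their paper also grew the subgraph greedily from variance estimates. The endpoints $U=U_0$ and $U=\mathcal S$ were analysed by Cheikhi and Russo (2023). What we add is the coverage structure, the cut criterion, and matching bounds on the choice of the set.

Cuts and betweenness are familiar heuristics for finding subgoals (Menache et al., 2002; Şimşek and Barto, 2008). Theorems 3 and 4 identify the versions that are exact for prediction. Vertex cuts play a related role in choosing causal adjustment sets (Smucler and Rotnitzky, 2022).

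Interception of Markov flows, and greedy algorithms for it, were studied by Berman et al. (1995) and Gutfraind et al. (2009). For a single chain, the strongest earlier hardness we know is the APX-hardness of Désir et al. (2020), stated for assortment optimisation. Proposition 7 below gives the exact threshold under the Unique Games Conjecture. It borrows cyclic coordinates from Svensson (2013) and Guruswami and Lee (2016), and influence decoding from Khot et al. (2007).

**Future work.** Our results concern asymptotic variance, batch solutions and a table on $U$, and the selection algorithms use a model. Learning the selection online is open. So is removing the conjecture from Theorem 5(b).

## References

- Anand and Precup (2021). Preferential temporal difference learning. *ICML*.
- Berman, Krass and Xu (1995). Locating discretionary service facilities based on probabilistic customer flows. *Transportation Science*.
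- Billingsley (1961). The Lindeberg–Lévy theorem for martingales. *Proc. AMS*.
- Cheikhi and Russo (2023). On the statistical benefits of temporal difference learning. *ICML*.
- Chelu, Borsa, Precup and van Hasselt (2022). Selective credit assignment. arXiv:2202.09699.
- Désir, Goyal, Segev and Ye (2020). Constrained assortment optimization under the Markov chain–based choice model. *Management Science*.
- Feige (1998). A threshold of ln n for approximating set cover. *JACM*.
- Gill and Levit (1995). Applications of the van Trees inequality. *Bernoulli*.
- Guruswami and Lee (2016). Simple proof of hardness of feedback vertex set. *Theory of Computing*.
- Gutfraind, Hagberg and Pan (2009). Optimal interdiction of unreactive Markovian evaders. arXiv:0903.0173.
- Khot (2002). On the power of unique 2-prover 1-round games. *STOC*.
- Khot, Kindler, Mossel and O'Donnell (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*
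- Menache, Mannor and Shimkin (2002). Q-Cut: dynamic discovery of sub-goals in reinforcement learning. *ECML*.
- Mou and Qian (2024, since revised). Temporal difference learning adapts to incomplete coverage: an oracle inequality over subgraphs. arXiv:2411.09731.
- Nemhauser, Wolsey and Fisher (1978). An analysis of approximations for maximizing submodular set functions I. *Math. Programming*.
- O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Şimşek and Barto (2008). Skill characterization based on betweenness. *NIPS*.
- Smucler and Rotnitzky (2022). A note on efficient minimum cost adjustment sets in causal graphical models. *J. Causal Inference*.
- Svensson (2013). Hardness of vertex deletion and project scheduling. *Theory of Computing*.

## A. Proofs and derivations

### A.1 Proof of Theorem 1

Extend the chain to negative times. Since $M$ has spectral radius below one, unrolling the trace gives a stationary version in $L^2$. Starting the trace at zero changes it by a term whose $L^1$ norm decays geometrically. This changes the sums below by $O_p(1)$, so we use the stationary trace.

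**The mean trace.** Let $X$ have rows $x(s)^\top$, and let $Z$ have rows $d(s)\mathbb E[e_t\mid S_t=s]^\top$. Conditioning the trace recursion on $S_t$ gives a linear system for $Z$ with a unique solution. By the definition of $z$, the solution for $\eta\equiv1$ solves it for every $\eta$. Hence $Z^\top=X^\top D\Omega(I-P\Gamma\Lambda)^{-1}$. Put
$$A=\mathbb E\big[e_t(x_t-\rho_t\gamma_{t+1}x_{t+1})^\top\big]=Z^\top(I-P\Gamma)X.$$
The invertible matrix
$$(I-P\Gamma\Lambda)^{-1}(I-P\Gamma)=I-(I-P\Gamma\Lambda)^{-1}P\Gamma(I-\Lambda)$$
agrees with $I$ in the columns outside $U$, so it is block triangular. Therefore $A$ is invertible and $Z^\top(I-P\Gamma)=AX^\top$. By (1), the scalar $y_t=c^\top XA^{-1}e_t$ satisfies
$$\mathbb E[y_t\mid S_t]=f(S_t).$$

**The limit law.** Let $\delta_t=\rho_t(R_{t+1}+\gamma_{t+1}V(S_{t+1}))-V(S_t)$, and let $V^\circ=V\mathbf 1_{U^c}$. At $w^*=V|_U$,
$$\delta_t(w^*)=\delta_t+V^\circ(S_t)-\rho_t\gamma_{t+1}V^\circ(S_{t+1}).$$
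If $S_{t+1}\notin U$, then $e_{t+1}=\gamma_{t+1}\rho_te_t$. So the extra terms telescope:
$$\sum_{t<n}e_t\delta_t(w^*)=\sum_{t<n}e_t\delta_t+e_0V^\circ(S_0)-e_nV^\circ(S_n).$$
The vectors $e_t\delta_t$ are stationary, ergodic, square-integrable martingale differences, so they obey the central limit theorem (Billingsley, 1961). The empirical version of $A$ converges to $A$ by the ergodic theorem. Thus $\sqrt n(\hat J_n-J)$ is asymptotically centred normal, with variance
$$\mathbb E[y_t^2\delta_t^2]=v_0+\mathbb E[\xi_t^2\sigma^2(S_t)],\qquad \xi_t=y_t-f(S_t).\tag{4}$$

**The sum over walks.** Put $\kappa=\lambda\eta$ and
$$\Delta_t=\gamma_t\rho_{t-1}f(S_{t-1})-\mathbb E[\gamma_t\rho_{t-1}f(S_{t-1})\mid S_t].$$
Subtracting conditional means in the trace recursion gives $\xi_t=\kappa_t(\gamma_t\rho_{t-1}\xi_{t-1}+\Delta_t)$. Hence
$$\xi_t=\sum_{r\le t}\Delta_r\,\kappa_r\prod_{j=r+1}^t\kappa_j\gamma_j\rho_{j-1}.$$
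Given the trajectory from $S_r$ onward, $\Delta_r$ has mean zero and variance $m(S_r)$. Its coefficient, all later terms and $\sigma^2(S_t)$ are functions of that trajectory. So the cross terms in (4) vanish, and the term $r=t-\ell$ contributes exactly the stated sum over walks of length $\ell$. ∎

We will use one consequence twice. On-policy, with $\lambda=0$ on $U$,
$$y_t=f(S_t)\ \text{ if }S_t\in U,\qquad y_t=\gamma_ty_{t-1}\ \text{ otherwise}.\tag{5}$$

### A.2 Proof of Proposition 2

Let $Y_t$ list the states from the latest visit to $U$ up to time $t$, if that visit was fewer than $B$ steps ago. Otherwise let $Y_t=(*,S_t)$. This is a finite irreducible chain with one copy of each state of $U$.

Let $\bar y(Y_t)$ equal $y_t$ from (5) in the first case, and zero in the second. Then $\bar v=\mathbb E[\bar y(Y_t)^2\delta_t^2]$ increases to $v(U)$ with $B$. Fix $B$ so that $\bar v\ge v(U)-\varepsilon$.

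Define $\mathcal M_\theta$ by multiplying the probability of each transition and reward by $1+\theta\bar y(Y_t)\delta_t$, keeping the initial law. This is valid for small $\theta$, because $\delta_t$ is bounded and conditionally centred. The Fisher information of $n$ transitions is $n(\bar v+o(1))$, uniformly over $|\theta|\le C/\sqrt n$.

By (1) and (5), the discounted occupancy from $c$ of an unstarred state $Y$ is its stationary probability times $\bar y(Y)$. Differentiating the Bellman equation therefore gives $J'(0)=\bar v$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by $(\mathbb EJ')^2$ divided by the sum of the mean Fisher information and the prior's information. A smooth prior on $|\theta|\le C/\sqrt n$ can be chosen with information $O(n/C^2)$. The scaled risk is then at least $\bar v^2/(\bar v+O(C^{-2}))-o(1)$, even for estimators that observe $Y_t$. ∎

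### A.3 From interception to selection

Take an absorbing chain with a source $o$ that is never re-entered, $r$ other transient states, and a terminal state $\dagger$. Let $B$ bound the expected number of visits from $o$ to any transient state. Let $\operatorname{av}(U)$ be the probability that the chain from $o$ avoids $U\setminus\{o,\dagger\}$.

Build a prediction problem with $J=V(o)$ as follows.

- Set $\gamma(\dagger)=0$, and $\gamma=1$ elsewhere.
- From $\dagger$, go to $o$ with probability $\theta\le1/2$. Otherwise go to one of the other $r$ states, uniformly.
- The only reward is a fair random sign on entering $\dagger$.

**Lemma 6.** *With $\tau=1/d(\dagger)$, every selection satisfies*
$$0\le\theta\,v(U)/\tau-\operatorname{av}(U)\le4\theta r^2B^2 .$$

*Proof.* Here $V=0$. By (4) and (5), $\tau v(U)$ is the mean over episodes of $f^2$ at the last selected transient state, taken as zero if there is none. That state is $o$ with probability $\theta\operatorname{av}(U)$, and $f(o)=\tau/\theta$. Every other transient state has $d(s)\ge1/(2r\tau)$, so $f(s)\le2rB\tau$. ∎

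**Proof of Theorem 5(a).** Take a vertex cover instance on $\{1,\dots,r\}$, and let $b=(r+1)2^{r+3}$. Define
$$Z_u=1+b\sum_{u'>u,\ u'\sim u}Z_{u'},\qquad Z=\sum_uZ_u.$$
Move from $o$ to $u$ with probability $Z_u/Z$. From $u$, move to a neighbour $u'>u$ with probability $bZ_{u'}/Z_u$, and terminate with probability $1/Z_u$. Each increasing path on $j$ vertices then has probability $b^{j-1}/Z$.

If $U$ covers all edges, then $\operatorname{av}(U)\le r/Z$. Otherwise $\operatorname{av}(U)\ge b/Z$. Apply Lemma 6 with $B=1$ and $\theta=1/(4r^2Z)$. The variances in the two cases differ by a factor of at least $b/(r+1)>2^{|\mathcal S|}$. All numbers have polynomial length. ∎

Theorem 5(b) follows from the next proposition. Attach a source that draws the initial state, and apply Lemma 6 with $\theta$ small enough.

**Proposition 7.** *Assume the Unique Games Conjecture, and fix $\varepsilon>0$ and $C\ge1$. Given an absorbing Markov chain, an initial law and an integer $k$, it is NP-hard to distinguish the following cases:*

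- *some $k$ transient states are avoided with probability at most $\varepsilon$;*
- *every set of $j\le Ck$ transient states is avoided with probability at least $e^{-j/k}-\varepsilon$.*

### A.4 Proof of Proposition 7

Notation in this subsection is local. Fix a unique game with edge set $E$, and integers $N\ge4$ and $L\ge2$.

#### The chain

A *position* is a pair $(u,x)$, with $u$ a vertex and $x\in\mathbb Z_N^R$. Under the reference law, $u$ has probability proportional to its degree and $x$ is uniform. Norms and inner products refer to this law.

A *move* stays put with probability $1/2$. Otherwise it follows a uniform edge to $u'$ and sets $x'_{\pi_{uu'}(i)}=x_i$. Its operator $W$ is self-adjoint, with spectrum in $[0,1]$.

Let $n$ have the Sibuya law, $\Pr(n>j)=4^{-j}\binom{2j}j$. Then
$$\mathbb Ew^n=1-\sqrt{1-w},\qquad \Pr(n>t)\le t^{-1/2},\qquad \mathbb E[n;\,n\le t]\le2\sqrt t.\tag{6}$$

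An episode starts at a position drawn from the reference law and has $N$ phases. Before each step, the current phase ends with probability $1/(L+1)$, so a phase has $L$ steps on average. A *step* from $(u,x)$ does the following.

1. Draw $y\in[L]^R$ and an edge $e$ at $u$, uniformly. Visit the state $(\text{phase},u,e,x,y)$.
2. Add one to $x_i$ for every $i$ with $y_i=1$.
3. Draw a fresh $n$ and make $n$ moves.

The visited states form an absorbing Markov chain, and steps preserve the reference law. The edge $e$ serves only to equalise frequencies. Every state is visited $1/k$ times in expectation, where
$$k=2|E|N^RL^{R-1}.$$

The reduction outputs this chain with $n$ capped at a constant $n_{\max}$, which takes polynomial time. The cap changes any probability by at most $NL/\sqrt{n_{\max}}$. We prove completeness with the cap and soundness without it.

#### Completeness

Let the labelling $\ell$ satisfy a fraction at least $1-\zeta$ of the edges. Select the states with $x_{\ell(u)}=0$ and $y_{\ell(u)}=1$. There are exactly $k$ of them.

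Except with probability $NLn_{\max}\zeta$, the episode uses only satisfied edges. Its moves then preserve $x_{\ell(u)}$.

Let $Z$ count the steps with $y_{\ell(u)}=1$. It is a sum of $N$ independent geometric variables with mean $1$ and variance $2$. It is independent of the initial value of $x_{\ell(u)}$, which is uniform. So the selected set is avoided with probability at most
$$\mathbb E(1-Z/N)_++NLn_{\max}\zeta\le\sqrt{2/N}+NLn_{\max}\zeta.\tag{7}$$

#### Soundness

Fix $U$ with $|U|\le Ck$, and fix one phase. Let $\alpha\le C/L$ be the fraction of that phase's states that lie in $U$. Define two functions of the position:

- $q$ is the probability of avoiding $U$ from the start of this phase onward;
- $q^+$ is the same for the next phase, with $q^+=1$ after the last.

Let $X_0,X_1,\dots$ be the stationary sequence of positions obtained by stepping in this phase forever. For $h\in(0,1)$, put $K=\lfloor hL\rfloor$. Let $H$ be the event that one of the first $K$ steps visits $U$, so that $\Pr(H)\le K\alpha$.

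The key fact is that a visit to $U$ rarely coincides with a lasting change in $q$.

**Lemma 8.** *Fix $N$, $C$ and $\varepsilon$. Take any sequence of games, sets $U$ and phases in which $L\to\infty$ and the game value tends to zero. Along a subsequence,*
$$\lim_{h\to0}\ \limsup_{L\to\infty}\ h^{-1}\Pr\big(H,\ |q(X_K)-q(X_0)|>\varepsilon\big)=0 .$$

*Proof.* **Step 1: energy bounds.** Let $T$ be the operator of part 2 of a step. By (6), part 3 has operator $\bar W=I-(I-W)^{1/2}$. These are commuting contractions.

Conditioning on the first step gives $\|q-T\bar Wq\|_1\le1/L+\alpha\le A/L$, where $A=1+C$. Since $0\le q\le1$, we get $\langle q,q-T\bar Wq\rangle\le A/L$. Also,
$$\langle q,T\bar Wq\rangle\le\|q\|_2\min\big(\|Tq\|_2,\|\bar Wq\|_2\big).$$
It follows that
$$\|q\|_2^2-\|\bar Wq\|_2^2\le2A/L,\qquad \|q\|_2^2-\|Tq\|_2^2\le2A/L.\tag{8}$$

Let $\nu$ be the spectral measure of $q$ for $W$, and put $\xi=L\sqrt{1-w}$. The first bound in (8) gives $\int\xi\,d\nu\le2A$. Let $\mu_L$ be the measure $\xi\,d\nu$, written in the variable $\xi\in[0,\infty)$.

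Expand each $q_u=q(u,\cdot)$ in the characters of $\mathbb Z_N^R$. The degree $|a|$ of a character is the number of nonzero coordinates of $a$. Its eigenvalue under $T$ is
$$\prod_i\Big(1+\frac{e^{2\pi\mathrm ia_i/N}-1}L\Big).\tag{9}$$
The squared modulus of (9) is at most $(1-\beta/L)^{|a|}$, where $\beta=1-\cos(2\pi/N)$. Let $b_j$ be the squared norm of the degree-$j$ part of $q$. The second bound in (8) gives
$$\sum_j\min(j,L)\,b_j\le4A/\beta.\tag{10}$$

Pass to a subsequence on which $\mu_L$ converges vaguely to a finite measure $\mu_\infty$, and every $b_j$ converges to a limit $b_j^\infty$. By Fatou's lemma, $\sum_jjb_j^\infty<\infty$.

**Step 2: influences vanish.** Fix a degree $D$, and put
$$I_i(u)=\sum_{a_i\ne0,\ |a|\le D}|\hat q_u(a)|^2 .$$
Then $I_i(u)\le1$ and $\sum_iI_i(u)\le D$.

For a uniform directed edge $uu'$, let $\tilde q_{u'}$ be $q_{u'}$ written in the coordinates of $u$. We have
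$$\mathbb E\|q_u-\tilde q_{u'}\|_2^2=4\int(1-w)\,d\nu\le8A/L,$$
and Cauchy–Schwarz gives
$$\sum_i\big|I_i(u)-I_{\pi_{uu'}(i)}(u')\big|\le2D\|q_u-\tilde q_{u'}\|_2.$$

Label the vertices independently, giving $u$ the label $i$ with probability at least $I_i(u)/D$. The expected fraction of satisfied edges is at least
$$D^{-2}\Big(\mathbb E\sum_iI_i(u)^2-2D\sqrt{8A/L}\Big).$$
The game value tends to zero, so $\mathbb E\sum_iI_i(u)^2\to0$.

**Step 3: separating increments from moves.** Write $X_0=(u_0,x_0)$. Transport the increments of the first $K$ steps back along the moves to $u_0$, and add them to $x_0$. Call the resulting position $X'$.

The transported increments are independent Bernoulli variables, independent of the moves. So $(X_0,X')$ is a stationary transition of $T^K$. Given the draws $n_1,\dots,n_K$, the pair $(X',X_K)$ is a stationary transition of $W^{n_1+\dots+n_K}$. We bound the change in $q$ over each pair.

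**Step 4: the increments.** Let $g$ be the part of $q_u$ of degree at most $D$, so $\|g\|_2\le1$. Let $\partial_ig$ be the change in $g$ when $x_i$ is increased by one. Constants below depend only on $N$ and $D$.

We use hypercontractivity: every function $F$ of degree at most $D$ on $\mathbb Z_N^R$ satisfies $\|F\|_8\le C_{N,D}\|F\|_2$, uniformly in $R$ (O'Donnell, 2014, Theorem 10.21).

By (9), on functions of degree at most $4D$,
$$\Big\|T^K-I-\frac KL\sum_i\partial_i\Big\|\le(8Dh)^2.$$
Conditionally on $u_0=u$, insert this into the identity
$$\mathbb E\big(g(X')-g(X_0)\big)^4=\sum_{j=0}^4\binom4j(-1)^j\langle g^j,T^Kg^{4-j}\rangle .$$
The terms of order zero cancel. The terms of order one sum to $\frac KL\sum_i\|\partial_ig\|_4^4$. By hypercontractivity and $\|\partial_ig\|_2^2\le4I_i(u)$, the fourth moment is
$$O\Big(h\sum_iI_i(u)^2+h^2\Big).$$

For the part of $q$ of degree above $D$, (9) bounds the mean squared increment by $4\sum_{j>D}\min(1,hj)\,b_j$. By (10), the tails of this sum are uniformly small, so we may pass to the limit. Markov's inequality and Step 2 give
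$$\limsup_L\Pr\big(|q(X')-q(X_0)|>\varepsilon/2\big)\le O(\varepsilon^{-4}h^2)+64\varepsilon^{-2}h\sum_{j>D}jb_j^\infty .$$
Divide by $h$, let $h\to0$, and then let $D\to\infty$. The limit is zero.

**Step 5: the moves.** Let $\mathcal E$ be the event that all $K$ draws are at most $hL^2$. Given the draws, each step still visits $U$ with probability $\alpha$. By (6),
$$\Pr(H\setminus\mathcal E)\le K\alpha\cdot\frac K{\sqrt h\,L}\le Ch^{3/2}.$$
Using (6) again, together with $1-w^n\le n(1-w)$,
$$\begin{aligned}
\mathbb E\big[(q(X_K)-q(X'))^2;\mathcal E\big]&=2\int\mathbb E\big[1-w^{n_1+\dots+n_K};\mathcal E\big]\,d\nu\\
&\le2\int\min\{1,\ h\xi,\ 2h^{3/2}\xi^2\}\,d\nu\\
&=2h\int\min\Big\{\frac1{h\xi},\ 1,\ 2\sqrt h\,\xi\Big\}\,d\mu_L .
\end{aligned}$$
The last integrand is continuous and vanishes at infinity. So, as $L\to\infty$, the integral converges to the one against $\mu_\infty$. That integral tends to zero with $h$, by dominated convergence. Hence
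$$\limsup_L\Pr\big(H,\ |q(X_K)-q(X')|>\varepsilon/2\big)=o(h).$$
Together with Step 4, this proves the lemma. ∎

We now turn the lemma into a Poisson bound, using the convex function $\psi(t)=-\log(t+\varepsilon)$.

Let $\tau$ be the length of the phase, independent of the sequence $(X_j)$. Let $\chi=\Pr(\tau<K)$, which tends to $1-e^{-h}$ as $L\to\infty$. Put
$$Q=\begin{cases}q(X_K)&\text{if }\tau\ge K,\\ q^+(X_\tau)&\text{if }\tau<K.\end{cases}$$
Let $H'\subseteq H$ be the event of a visit to $U$ in the first $\min(\tau,K)$ steps. The phase length is memoryless, so
$$q(X_0)=\mathbb E\big[Q\,(1-\mathbf 1_{H'})\mid X_0\big].$$

By stationarity, $\mathbb E\psi(Q)=(1-\chi)\mathbb E\psi(q)+\chi\,\mathbb E\psi(q^+)$. The tangent inequality for $\psi$ at $q(X_0)$ therefore gives
$$\chi\big(\mathbb E\psi(q)-\mathbb E\psi(q^+)\big)\le\mathbb E\frac{Q-q(X_0)}{q(X_0)+\varepsilon}=\mathbb E\frac{Q\,\mathbf 1_{H'}}{q(X_0)+\varepsilon}.$$
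The ratio $Q/(q(X_0)+\varepsilon)$ never exceeds $1/\varepsilon$. It is at most one when $Q\le q(X_0)+\varepsilon$. So the right side is at most
$$K\alpha+\varepsilon^{-1}\Big(K\alpha\chi+\Pr\big(H,\ q(X_K)-q(X_0)>\varepsilon\big)\Big).$$

Divide by $\chi$, let $L\to\infty$, and then let $h\to0$. Lemma 8 applies to every subsequence, so
$$\limsup\big(\mathbb E\psi(q)-\mathbb E\psi(q^+)-L\alpha\big)\le0.$$

Now sum over the $N$ phases. The terms $L\alpha$ add up to $|U|/k$, the other terms telescope, and $\psi(1)\le0$. By Jensen's inequality,
$$-\log\big(\Pr(\text{avoid }U)+\varepsilon\big)\le|U|/k+o(1).$$
The sequence was arbitrary. Hence there are $L$ and $\zeta_0>0$, depending only on $N,C,\varepsilon$, such that every game of value at most $\zeta_0$ satisfies
$$\Pr(\text{avoid }U)\ge e^{-|U|/k}-2\varepsilon\qquad\text{whenever }|U|\le Ck.\tag{11}$$

#### Choice of parameters

Choose the constants in this order:

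1. $N\ge4$ with $\sqrt{2/N}\le\varepsilon$;
2. $L$ and $\zeta_0$ as in (11);
3. $n_{\max}$ with $NL/\sqrt{n_{\max}}\le\varepsilon$;
4. $\zeta\le\zeta_0$ with $NLn_{\max}\zeta\le\varepsilon$, and then $R$ from the conjecture.

If the game has value at least $1-\zeta$, then by (7) some $k$ states are avoided with probability at most $2\varepsilon$. If it has value at most $\zeta$, then by (11) every set of $j\le Ck$ states of the capped chain is avoided with probability at least $e^{-j/k}-3\varepsilon$. Rescaling $\varepsilon$ proves Proposition 7, and with it Theorem 5(b). ∎
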